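# Coded Distributed Computing with Limited Memory for Intermediate Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Yi, Chen and Wu minimized the execution time of a MapReduce task with limited servers and limited storage for input files. We add a budget for the intermediate values kept after the Map phase, and allow them to be kept in coded form. We treat weakly symmetric Reduce assignments in which each function is reduced once, with many files and long intermediate values. For linear schemes, we determine the minimum execution time for all values of the three budgets. For arbitrary schemes, we determine the least memory with which the time of Cao *et al.* remains attainable. It is below 1.5 copies of the intermediate data, whatever the file replication. With less memory, nonlinear schemes save at most a factor of two in the memory beyond one copy, and they save nothing if every file is mapped by a helper.

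## I. Introduction

Coding shortens the Shuffle phase of a distributed computation, but a server can decode a coded multicast only if it has kept side information from the Map phase. The gain is therefore paid for in memory for intermediate values (IVs), as well as in storage for files.

In the coded distributed computing (CDC) scheme of Li *et al.* [2], mapping each file $r$ times yields a multicast gain $r$. The asymmetric scheme (ACDC) of Yu *et al.* [3] adds helpers, which map and transmit but do not reduce. Cao *et al.* [1] combined the two, and showed that the hybrid is optimal for weakly symmetric Reduce assignments with limited servers and storage. Their budget counts input files only. They expect that also charging for IVs and outputs will not be hard [1, Sec. II]. The closest work on this question is [4], [5], which finds the optimal tradeoff with the number of IVs *computed*. A server may, however, compute many IVs and keep only a few combinations of them.

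This leaves three questions. 1) How little IV memory suffices for the time of [1]? 2) With less memory, what is the minimum time, and which allocation attains it? 3) Can nonlinear codes help? For weakly symmetric assignments with each function reduced once, and for large tasks, we answer the first for all schemes and the second for linear schemes. We answer the third up to a factor of two in excess memory, and exactly when helpers map every file.

Our starting point is that, given the messages, the IVs wanted by the servers form an exact-repair regenerating code. This is a form of the duality between index coding and storage codes [6], [7]. Our scheme combines the layered codes of [8] with cooperative data exchange [9], [10]. Layered codes are optimal when all surviving nodes take part in repair and recovery. This was proved for linear codes in [11], [12], and recently for all codes by Tian [13], whose argument we use in Lemma 4. Those bounds fall short for CDC and the hybrid, because they ignore that each message must be computed by a single server. Our main new tool is a rank inequality, Lemma 5, that accounts for this.

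## II. Problem Formulation

There are $K$ nodes, $N$ files and $Q$ output functions. Each file yields one $V$-bit IV per function. Under a weakly symmetric assignment with $s=1$, there are $n=K_s$ *solvers*, each reducing $Q/n\in\mathbb N$ functions, and $K_h\le K-n$ *helpers*, which reduce none.

*1) Map phase.* Node $k$ maps a set $\mathcal M_k$ of files. Every file is mapped, and $\sum_k|\mathcal M_k|\le M$. The node keeps a string $Z_k$, an arbitrary function of the IVs of its files. Files are not mapped again later.

*2) Shuffle phase.* Node $k$ multicasts a function $X_k$ of $Z_k$. We write $X=(X_k)_k$.

*3) Reduce phase.* From $(Z_k,X)$, solver $k$ must recover all IVs of its functions, whatever their values.

**Definition 1 (Load and excess memory).** The communication load is $L=\sum_k|X_k|/(NQV)$, with lengths in bits. A scheme has excess memory at most $E\ge0$ if $\sum_k|Z_k|\le(1+E)NQV$. It is *linear* if the IVs are vectors over a finite field and all $Z_k$ and $X_k$ are linear in them.

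One copy of the data is unavoidable, since the $Z_k$ determine all IVs.

**Definition 2 (Execution time).** As in [1], the execution time is
$$c_{\rm m}\max_k|\mathcal M_k|/N+c_{\rm s}L+c_{\rm r}Q/n,$$
with $c_{\rm m},c_{\rm s},c_{\rm r}>0$. Fix $K$, $Q$ and $M/N\ge1$. Let $T^*(E)$ be the least limiting time as $N,V\to\infty$, where both normalized budgets are met up to $o(1)$. Let $T_{\rm lin}(E)$ be the same quantity for linear schemes.

The problem of [1], for $s=1$, is the case $E=\infty$.

## III. Motivation and Examples

**Example 1.** Let $Q=3$. Solvers 1, 2, 3 map files $a,b,c$, respectively, and one helper maps all three. Solver $k$ wants $a_k,b_k,c_k$. Uncoded shuffling keeps 9 values and sends 6. ACDC sends 3, and keeps 12 if the helper retains only its messages. With room for 10 values, time sharing sends 5.

Instead, let the helper keep and send
$$b_1\oplus c_1,\qquad c_2\oplus a_2,\qquad a_3\oplus b_3,\qquad b_1\oplus c_2\oplus a_3 .$$
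Let the solvers keep $(a_1,a_2\oplus a_3)$, $(b_2,b_1\oplus b_3)$ and $(c_3,c_1\oplus c_2)$. Solver 1 adds $a_2\oplus a_3$ to the second and fourth messages to get $b_1$, and then gets $c_1$ from the first. The others decode similarly. This scheme keeps 10 values and sends 4, which is optimal by Corollary 1.

**Example 2.** CDC with $n=10$ and $r=3$ has load $7/30$. Keeping all mapped IVs takes 3 copies of the data. Keeping those that are used, as counted in [4], [5], takes $2.4$ copies. Corollary 1 attains the same load with $37/30$ copies.

## IV. Main Result

A file has *type* $(r,h)$ if $r$ solvers map it, where $h=1$ if some helper maps it and $h=0$ otherwise. Put $j=r+h\ge1$ and $d=1-r/n$. A *profile* $x=(x_{r,h})$ is a probability distribution on types, and $\langle\cdot\rangle$ denotes its average. Define
$$D=\langle d\rangle,\quad \Psi=\langle d(j-1)\rangle,\quad \Lambda=\Big\langle \frac{d(j-1)}{j}\Big\rangle,\quad D_h=\langle dh\mathbf 1_{r\ge1}\rangle,\quad E_0=\Big\langle \frac dj\mathbf 1_{j\ge2}\Big\rangle .$$
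Thus $D$ is the uncoded load. Below, $\sigma$ is the load saved by coding.

**Theorem 1.** *In the model of Section II,*
$$T_{\rm lin}(E)=\min_{n,K_h,x,\sigma}\ c_{\rm m}\max\Big\{\frac{\langle r\rangle}{n},\frac{\langle h\rangle}{K_h}\Big\}+c_{\rm s}(D-\sigma)+c_{\rm r}\frac Qn, \tag{1}$$
*subject to $n\mid Q$, $n+K_h\le K$, $\langle j\rangle\le M/N$ and*
$$0\le\sigma\le\Lambda, \tag{2a}$$
$$2w\sigma\le\Psi+w(w-1)E,\qquad w=2,\dots,n-1, \tag{2b}$$
$$\sigma\le(n-1)E, \tag{2c}$$
$$\sigma\le(n-2)^+E+D_h/n. \tag{2d}$$
*If $K_h=0$, we require $\langle h\rangle=0$ and read $0/0$ as $0$.*

For each $(n,K_h)$ this is a linear program. At $E=\infty$ only (2a) remains, and (1) is the hybrid optimum of [1] for $s=1$, with fractional replication allowed.

**Theorem 2.** *In the model of Section II, the following hold for arbitrary schemes.*

1. *$T^*(E)=T^*(\infty)$ if and only if $E\ge E_0$ for some minimizer of (1) at $E=\infty$.*
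2. *$T_{\rm lin}(2E)\le T^*(E)\le T_{\rm lin}(E)$.*
3. *Schemes in which every file is mapped by a helper cannot achieve a time below $T_{\rm lin}(E)$.*

*Proof.* Achievability for both theorems is in Section V, and the converses are in Section VI. ∎

**Corollary 1.** *Let $n$ solvers map $rN$ files in total, for an integer $r<n$. Set $h=0$ if there is no helper and $h=1$ if a helper maps every file, and assume $j=r+h\ge2$. The minimum load, as a function of $E$, is the polygonal curve through $(0,d)$ and*
$$(E,L)=\Big(\frac{d(j-1)}{w(w-1)},\ d-\frac{d(j-1)}{w}\Big),\qquad w=j,\dots,n-1+h,$$
*and is constant for $E\ge d/j$. The minimum is over linear schemes if $h=0$, and over all schemes if $h=1$.*

**Remark 1.** We always have $E_0<1/2$. Hence fewer than 1.5 copies of the IVs suffice for the time of [1].

**Remark 2.** In Corollary 1, a fraction $\theta=j/w$ of the full saving costs excess memory at most $\theta^2E_0$. Time sharing between the two ends of the curve needs $(w-1)/(j-1)$ times as much as the optimum. This ratio is unbounded as $n$ grows.

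**Remark 3.** Outputs occupy the same space in every scheme. A single budget for files, IVs and outputs therefore makes $E$ a variable in (1), with one linear constraint on $(\langle j\rangle,E)$.

**Remark 4.** We do not know whether $T^*=T_{\rm lin}$ always holds, and we do not treat the cascaded case $s\ge2$.

## V. General Achievable Scheme

A *holder* of an IV is a node that maps its file. An IV is *local* if its reducer holds it. A file is *active* if $j\ge2$ and $r<n$. We approximate real parameters by rationals, and cut each IV into many symbols over a large field of characteristic two, so that all counts are integers.

### A. Map phase

Spread the files of type $(r,h)$ evenly over the $r$-subsets of solvers. If $K_h>0$, divide the files into $K_h$ parts of identical composition, one per helper. Each helper maps the files of its part that have $h=1$, and the parts are coded separately. The Map time, Reduce time and file storage are then those in Theorem 1.

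Local symbols are kept by their reducers. Any other symbol not coded below is kept by one holder and sent uncoded, at no excess memory.

### B. Shuffle phase

A *layer of size* $w\ge2$ has a set $G$ of $w$ solvers and a sender $g\notin G$. For each $k\in G$ it contains $m$ symbols wanted by $k$, each with at least two holders, all in $G_k=(G\setminus\{k\})\cup\{g\}$. We require that:

- the numbers of symbols with given reducer and holders are invariant under permutations of $G$;
- $g$ holds at least $\kappa=\frac1{w-1}\sum(j-1)$ of the $m$ symbols, where the sum runs over these symbols.

*a) Encoding.* Fix $k$, and let node $u\in G_k$ hold $m_u$ of its symbols. Node $u$ keeps and sends $m_u-\kappa$ generic linear combinations of them. Since $\sum_um_u=m+(w-1)\kappa$, there are $m-\kappa$ combinations in all. We claim that they are independent, and that together with the symbols of any $u\in G_k$ they determine all $m$ symbols.

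For $\mathcal S\subseteq G_k$, let $\varphi(\mathcal S)$ be $\sum_{u\in\mathcal S}(m_u-\kappa)$ minus the number of symbols whose holders all lie in $\mathcal S$. Then
$$\varphi(\emptyset)=0,\qquad \varphi(\{g\})\ge0,\qquad \varphi(G_k\setminus\{u\})=0\quad(u\in G_k).$$
Both among sets containing $g$ and among sets avoiding it, $\varphi$ depends only on $a=|\mathcal S\setminus\{g\}|$. It is an affine function minus a nonnegative combination of binomials $\binom ar$, so it is concave in $a$. Hence $\varphi\ge0$ on all proper subsets, and in particular $m_u\ge\kappa$.

Applied to the holders of any set of symbols missing at $u$, this is Hall's condition for matching those symbols to combinations. Applied to complements, it shows that a nonempty $\mathcal S$ holds at least $\sum_{u\in\mathcal S}(m_u-\kappa)$ symbols. This is Hall's condition for matching all combinations to symbols. Each matching gives a minor that is a nonzero polynomial in the coefficients. Over a large field these minors can be made nonzero together, which proves the claim.

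Complete the combinations to a basis by a vector $z_k$ of $\kappa$ linear forms. By the claim, each $u\in G_k$ can compute a vector $z_k^u$ that differs from $z_k$ by a linear function of the combinations. The sender keeps and sends $\sum_{k\in G}z_k^g$. Each $l\in G$ keeps $\sum_{k\in G\setminus\{l\}}z_k^l$.

*b) Decoding.* Using the combinations, solver $l$ obtains $\sum_kz_k$ and $\sum_{k\ne l}z_k$. It thus knows $z_l$, and hence its $m$ symbols.

The layer delivers $wm$ symbols, sends $wm-(w-1)\kappa$ and keeps $wm+\kappa$. Its symbols have $\sum(j-1)=w(w-1)\kappa$. So files that contribute $\psi$ to $\Psi$, when coded in layers of size $w$, give
$$\text{saving }\frac{\psi}{w}\quad\text{and excess memory }\frac{\psi}{w(w-1)}. \tag{3}$$

We form layers in two ways.

- **(i) One active type, with $j\le w\le n-1+h$.** Spread the symbols evenly over all pairs $(G,g)$ such that $g$ is the helper if $h=1$ and a holder if $h=0$, and $G$ contains the reducer and the other holders. The sender holds all $m\ge\kappa$ symbols.
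- **(ii) A mixture $y\le x$ of active types with $D_h(y)\ge\Psi(y)/(n-1)$.** Take $w=n$, with the helper as sender. The inequality says exactly that $m_g\ge\kappa$.

Rule (i) attains the points of Corollary 1. Taking $w=j$ for every active type gives saving $\Lambda$ with excess $E_0$, as needed for part 1 of Theorem 2.

### C. Resource allocation

Index the types by $t=2r+h\in\{1,\dots,2n+1\}$, so that $j=\lceil t/2\rceil$. Call a profile *balanced* if it is supported on three consecutive values of $t$.

**Lemma 1.** *For every profile there is a balanced profile with the same $\langle r\rangle,\langle h\rangle$ and no smaller $\Psi,\Lambda$.*

*Proof.* When $t$ increases by 2, the quantities $d(j-1)$ and $d(j-1)/j$ increase by
$$1-\frac tn\qquad\text{and}\qquad\frac{1+h/n}{j(j+1)}-\frac1n .$$
Both increments are nonincreasing in $t$; for the second, use $(1+1/n)j\le j+2$. Among profiles with the given means and no smaller $\Psi,\Lambda$, choose one minimizing $\langle t^2\rangle$. If it charges $t$ and $t'\ge t+3$, move equal masses from $t$ to $t+2$ and from $t'$ to $t'-2$. This preserves the means, does not lower $\Psi$ or $\Lambda$, and lowers $\langle t^2\rangle$, a contradiction. ∎

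Now take a feasible point of (1). If $n=1$, then $\sigma=0$. If $n=2$, the only active type is $(1,1)$, and rule (i) saves $\min\{E,\Lambda\}\ge\sigma$.

For $n\ge3$, put $\rho=\sigma-(n-2)E$ and $\rho_0(x)=x_{n-1,1}/n^2$. Constraint (2c), and (2b) with $w=n-1$, read
$$\rho\le E,\qquad \Psi\ge n(n-1)\rho+(n-1)(n-2)(E-\rho). \tag{4}$$

*Case 1: $\rho\ge\rho_0(x)$.* Start $y$ with all files of type $(n-1,1)$, so that $D_h(y)=n\rho_0$. By (2d), we can add active files with $h=1$ until $D_h(y)=n\rho$. At that point $\Psi(y)\le n(n-1)\rho$, and by (4) we can add active files until equality holds. Code $y$ by rule (ii).

The remaining active files have $j\le n-1$. By (4), we can code a portion with $\psi=(n-1)(n-2)(E-\rho)$ in layers of size $n-1$. By (3), the total excess is $E$ and the total saving is $\sigma$.

*Case 2: $x$ is balanced and $\rho\le\rho_0(x)$.* Here we do not use (2d). Choose $2\le i\le n-1$ such that all active files have $j\in\{i,i+1\}$. For $i\le w\le n-1$, let $p_w$ be the (excess, saving) pair obtained by coding every active file in layers of size $\max\{w,j\}$. Let $p_n=(\rho_0,(n-1)\rho_0)$, obtained by coding only type $(n-1,1)$. By (3):

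- the origin and $p_n$ meet (2c) with equality;
- $p_n$ and $p_{n-1}$ lie on the line $\sigma=(n-2)E+\rho_0$;
- for $i\le w\le n-2$, both $p_{w+1}$ and $p_w$ meet (2b) with equality;
- $p_i$ has saving $\Lambda$.

Time sharing achieves the path $0,p_n,p_{n-1},\dots,p_i$, continued by a horizontal ray. This path reaches every $E\ge0$, and each of its points meets an upper bound on $\sigma$ with equality. So it saves at least $\sigma$.

In the remaining case, $\rho<\rho_0(x)$ and $x$ is not balanced. Move $x$ along a segment to the profile given by Lemma 1. The objective and all constraints except possibly (2d) are preserved. If $\rho_0=\rho$ somewhere on the segment, then (2d) holds there because $D_h\ge n\rho_0$, and Case 1 applies. Otherwise Case 2 applies at the endpoint. This proves achievability in Theorem 1.

## VI. Converse Proof

### A. Lower bounds on the communication load

Fix a scheme with profile $x$ and excess memory at most $E$. As in [1], [3], merge the helpers into a node $0$, which is empty if there are none. Take the IVs independent and uniform, and divide all sizes and entropies by $NQV$.

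Let $R_k$ be the IVs reduced by node $k$, with $R_0$ empty, and let $R=(R_1,\dots,R_n)$. Let $Y_l$ be the IVs held by node $l$, and put $S_{kl}=R_k\cap Y_l$. Let $U_0$ be the local IVs and $U=(X,U_0)$. Define
$$\sigma=H(R|U)=D-H(X|U_0),\qquad \omega=\sum_kH(R_k|U)-\sigma .$$
Then $L\ge D-\sigma$. Decodability gives the *repair property*: $R_l$ is a function of $U$ and $(S_{kl})_{k\ne l}$.

We use the following fact twice. Suppose $J=(J_1,\dots,J_n)$ has independent components given $(R,U)$, and the law of $J_k$ depends only on $(R_k,U)$. Subadditivity of $H(J|U)$ gives
$$I(R;J|U)\le\sum_kI(R_k;J_k|U). \tag{5}$$
Adding $J$ to $U$ lowers $\sigma$ by at most this sum, and lowers $\sum_kH(R_k|U)$ by at least this sum. Hence it does not increase $\omega$.

#### 1) Arbitrary schemes

**Lemma 2.** *We have $\omega\le E$, $\sigma\le(n-1)\omega$, and*
$$\sum_{l=0}^nH(Y_l|U)\le\Psi+\sigma. \tag{6}$$

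*Proof.* Summing $H(Z_k)\ge H(X_k)+H(R_k|X)$ and using $H(R|X)=1-H(X)$ gives $\sum_kH(R_k|X)-H(R|X)\le E$. The fact above, with $X$ in place of $U$ and $J_k=S_{kk}$, then gives $\omega\le E$.

By repair, $\sigma\le\sum_{k\ne l}H(R_k|U)$, so $H(R_l|U)\le\omega$. Summing over the solvers gives $\sigma+\omega\le n\omega$.

Finally, $H(Y_l|U)\le H(Y_l|U_0)-H(X_l|U_0)$. The first terms sum to $\Psi+D$, and the subtracted terms sum to at least $D-\sigma$. ∎

This proves (2c). The next lemma follows the induction of [2], [3], where its first inequality is proved, but keeps track of the slack.

**Lemma 3.** *We have $\sigma\le\Lambda$ and $\omega\ge E_0-C_n(\Lambda-\sigma)$, where $C_n$ depends only on $n$.*

*Proof.* For $\mathcal S\subseteq\{0,\dots,n\}$, call a nonlocal IV *internal* if its reducer and all its holders lie in $\mathcal S$. Let $\Gamma_{\mathcal S}$ consist of all IVs that are not internal. Put $f(\mathcal S)=H(X|\Gamma_{\mathcal S})$ and
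$$\delta(\mathcal S)=\Big[\sum_{k\in\mathcal S}H(X_k|\Gamma_{\mathcal S})-f(\mathcal S)\Big]+\sum_{k\in\mathcal S}I(X;Y_k|X_k,\Gamma_{\mathcal S}).$$
Since $\Gamma_{\mathcal S}$ determines the messages from outside $\mathcal S$, the bracket is at least $I(X_l;X_{l'}|\Gamma_{\mathcal S})$ for distinct $l,l'\in\mathcal S$. Thus
$$I(X;Y_l|X_l,\Gamma_{\mathcal S})\le\delta(\mathcal S),\qquad I(X_l;Y_{l'}|\Gamma_{\mathcal S})\le\delta(\mathcal S). \tag{7}$$
For $k\in\mathcal S$ we have $\Gamma_{\mathcal S\setminus k}=\Gamma_{\mathcal S}\cup Y_k\cup R_k$, so decodability gives
$$f(\mathcal S)-f(\mathcal S\setminus k)=H(X_k|\Gamma_{\mathcal S})+I(X;Y_k|X_k,\Gamma_{\mathcal S})+H(R_k|\Gamma_{\mathcal S}).$$
Let $\Delta(\mathcal S)$ be $f(\mathcal S)$ minus the total size of the internal IVs, each weighted by $1/j$. An internal IV remains internal in exactly $|\mathcal S|-j-1$ of the sets $\mathcal S\setminus k$. Summing over $k$ therefore yields
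$$(|\mathcal S|-1)\Delta(\mathcal S)=\delta(\mathcal S)+\sum_{k\in\mathcal S}\Delta(\mathcal S\setminus k).$$
Now $\Delta$ vanishes on singletons and equals $\Lambda-\sigma$ on the full set. Induction upward gives $\Delta\ge0$, so $\sigma\le\Lambda$. Induction downward gives $\delta(\mathcal S)=O_n(\Lambda-\sigma)$.

Fix a solver $k$. Let $A$ be the nonlocal IVs in $R_k$ with $j\ge2$, and let $A_l$ be those whose smallest holder is $l$. Put $\mathcal S_l=\{k\}\cup\{l,\dots,n\}$. By independence, conditioning on further IVs cannot reduce the information that a message gives about a disjoint set of IVs. With (7), this gives
$$I(X;A|U_0)\le\sum_{l\ne k}I(X;A_l|\Gamma_{\mathcal S_l})\le\sum_{l\ne k}\big[\delta(\mathcal S_l)+I(X_l;A_l|\Gamma_{\mathcal S_l})\big].$$
Splitting $A_l$ by its second smallest holder $l'$ gives, in the same way,
$$I(X_l;A_l|\Gamma_{\mathcal S_l})\le\sum_{l'>l,\ l'\ne k}I(X_l;Y_{l'}|\Gamma_{\{l\}\cup\mathcal S_{l'}})=O_n(\Lambda-\sigma).$$
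Over all $k$, the sets $A$ have total size $E_0+\Lambda$. Hence $\sigma+\omega\ge E_0+\Lambda-O_n(\Lambda-\sigma)$, which gives the second inequality. ∎

The following is Tian's converse [13], in a form that permits repair errors. We include the conditional-copy proof for completeness.

**Lemma 4.** *Let $R_1,\dots,R_n,U$ be any finite random variables, with $\sigma=H(R|U)$ and $\omega$ as above. Let $S_{kl}$ be a function of $R_k$, and suppose $\sum_lH(R_l|(S_{kl})_{k\ne l},U)\le\varepsilon$. Then for every integer $w\ge0$,*
$$\sum_{k<l}H(S_{kl}|U)\ge w(\sigma-\varepsilon)-\tbinom w2\omega .$$

*Proof.* We induct on $w$; the case $w=0$ is trivial. Choose $J$ as in (5), with $(R_k,J_k,U)$ distributed as $(R_k,R_{>k},U)$. The right side of (5) is then $\omega$. Passing to $(U,J)$ therefore lowers $\sigma$ by at most $\omega$, and increases neither $\omega$ nor the repair error. It lowers $\sum_{k<l}H(S_{kl}|U)$ by at least
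$$\sum_{k<l}I(S_{kl};R_{>k}|U)\ge\sum_lI\big((S_{kl})_{k<l};R_l\,\big|\,R_{>l},U\big)\ge\sigma-\varepsilon .$$
The first step is the chain rule in decreasing order of $k$. The second uses $\sum_lH(R_l|R_{>l},U)=\sigma$. Adding the bound for $w$, applied to $(U,J)$, gives the bound for $w+1$. ∎

Apply Lemma 4 to many independent repetitions of the scheme. For each solver $l$, replace the $S_{kl}$ by Slepian–Wolf encodings [14] with side information $U$. These have total rate $H(Y_l|U)+o(1)$ and determine $Y_l$ with vanishing error probability. By Fano's inequality, $\varepsilon=o(1)$ per repetition. Adding the bounds for the natural and reversed orders gives
$$\sum_{l=1}^nH(Y_l|U)\ge2w\sigma-w(w-1)\omega. \tag{8}$$

If helpers map every file, then $H(Y_0|U)=\sigma$, so (6) and (8) give (2b). For $n\ge3$, (4) and $\Psi\le(n-1)D_h$ then give (2d). For $n\le2$, (2d) follows from (2a) for every profile.

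For a general placement, (6) and (8) give $(2w-1)\sigma\le\Psi+w(w-1)E$. Averaging this for $w$ and $w+1$ gives $2w\sigma\le\Psi+w^2E$. Since $w^2\le2w(w-1)$ for $w\ge2$, (2b) holds with $2E$ in place of $E$. So does (2d), by (2c), since $n-1\le2(n-2)$ for $n\ge3$.

#### 2) Linear schemes

Let $\mathsf F$ be the space of linear forms in the IV symbols, modulo the span of $U$. Normalized dimensions in $\mathsf F$ are entropies given $U$, so $\dim\mathsf F=\sigma$.

Call a symbol *relevant* if it is nonlocal and held by some solver. Let $\mathsf R_k\subseteq\mathsf F$ be spanned by the relevant symbols of $R_k$, and $\mathsf S_{kl}$ by those of $S_{kl}$. By repair, every symbol of $R_l$ lies in $\sum_{k\ne l}\mathsf S_{kl}$. Hence the sum map $\bigoplus_k\mathsf R_k\to\mathsf F$ is onto. Let $P$ be its kernel, with projections $\pi_k:P\to\mathsf R_k$, and put
$$e=\dim P\le\omega,\qquad b=\sum_k\dim\mathsf R_k=\sigma+e .$$
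For $l=0,\dots,n$, define
$$N_l=\{p\in P:\pi_kp\in\mathsf S_{kl}\text{ for all }k\ne l\},\qquad P_l=N_l\cap\ker\pi_l .$$
Repair gives $\pi_lN_l=\mathsf R_l$. Since $P_l$ is the kernel of the sum map on $\bigoplus_{k\ne l}\mathsf S_{kl}$,
$$H(Y_l|U)\ge\sum_{k\ne l}\dim\pi_kN_l-\dim P_l. \tag{9}$$

Moreover, $P=\sum_lP_l$. To see this, lift the components of $p\in P$ to forms in relevant symbols. Their sum vanishes in $\mathsf F$, so it equals $\sum_l\xi_l$, where $\xi_l$ is a combination of entries of $X_l$ with the local symbols deleted. For $l\ge1$, $\xi_l$ involves only relevant symbols, and hence so does $\xi_0$. Splitting $\xi_l$ by reducers gives an element of $P_l$, and these elements sum to $p$.

**Lemma 5.** *Let $P$ have dimension $e$, and let $\pi_l:P\to\mathsf R_l$, $0\le l\le n$, be linear maps with $\bigcap_l\ker\pi_l=0$. Let subspaces $N_l\subseteq P$ satisfy $\pi_lN_l=\mathsf R_l$, and suppose the spaces $P_l=N_l\cap\ker\pi_l$ span $P$. With $b=\sum_l\dim\mathsf R_l$, every integer $w\ge1$ satisfies*
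$$\sum_l\Big(\sum_{k\ne l}\dim\pi_kN_l-\dim P_l\Big)\ge(2w+1)b-(w^2+w+1)e .$$

*Proof.* A *filtration* $\mathcal A$ is a chain of subspaces $\mathcal A_0\subseteq\mathcal A_1\subseteq\cdots$ that eventually equals $P$. Set $\mathcal A_{-1}=0$. For a subspace $W\subseteq P$, define
$$|W|_{\mathcal A}=\sum_{m\ge0}\dim\frac{W}{W\cap\mathcal A_m},\qquad|\mathcal A|=|P|_{\mathcal A},\qquad[\mathcal A]_l=\sum_{m\ge0}\dim\frac{\mathsf R_l}{\pi_l\mathcal A_m}.$$
Rank–nullity gives
$$|\mathcal A|=|\ker\pi_l|_{\mathcal A}+[\mathcal A]_l,\qquad|N_l|_{\mathcal A}\ge|P_l|_{\mathcal A}+[\mathcal A]_l. \tag{10}$$

Define $(\mathcal A*\mathcal B)_m=\sum_{i+i'=m}\mathcal A_i\cap\mathcal B_{i'}$. Any two chains have a common adapted basis, that is, a basis whose subsets span all their terms. Give a basis vector the $\mathcal A$-*weight* $m$ if it first appears in $\mathcal A_m$. Then $|\mathcal A|$ is the sum of the weights, and $*$ adds weights. Applying this also to the chains induced on $W$, we get
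$$|\mathcal A*\mathcal B|=|\mathcal A|+|\mathcal B|,\qquad|W|_{\mathcal A*\mathcal B}\le|W|_{\mathcal A}+|W|_{\mathcal B}. \tag{11}$$

Let $\mathcal I^l=(\ker\pi_l,P,P,\dots)$. Then $|W|_{\mathcal I^l}=\dim\pi_lW$, and
$$(\mathcal A*\mathcal I^l)_m=\mathcal A_{m-1}+(\mathcal A_m\cap\ker\pi_l). \tag{12}$$
Starting from $\mathcal A^{-1}=\mathcal B^{n+1}=(P,P,\dots)$, define
$$\mathcal A^l=\mathcal A^{l-1}*\mathcal I^l,\qquad\mathcal B^l=\mathcal I^l*\mathcal B^{l+1},\qquad\mathcal G^l=\mathcal A^l*\mathcal B^{l+1}.$$
For $-1\le l\le n$ we have $|\mathcal G^l|=b$ and $\mathcal G^l_0=0$. The $\mathcal G^l$ may differ, because $*$ is not associative.

*Step 1.* Take a basis adapted to $\mathcal A^{l-1}$ and $\mathcal I^l$. Passing to $\mathcal A^l$ adds one to the weights of the basis vectors outside $\ker\pi_l$, and their old weights sum to $[\mathcal A^{l-1}]_l$. Hence $\sum_l[\mathcal A^{l-1}]_l=\sum_a\binom a2$, where $a$ runs over the $e$ weights of $\mathcal A^n$. These weights sum to $b$, and $\binom a2\ge wa-\binom{w+1}2$ for all integers $a\ge0$. The same argument applies to $\mathcal B$, so
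$$\sum_l\big([\mathcal A^{l-1}]_l+[\mathcal B^{l+1}]_l\big)\ge2wb-w(w+1)e. \tag{13}$$
This step is essentially the argument of [11]. The next two steps supply the additional $b-e$.

*Step 2.* Fix $l$. Write $\mathcal A=\mathcal A^{l-1}$, $\mathcal B=\mathcal B^{l+1}$ and $\mathcal C=\mathcal A*\mathcal B$. Let $\mathcal H=\mathcal H^l$ have terms $\mathcal G^{l-1}_m+\mathcal G^l_m$. By (12),
$$\mathcal H_m\subseteq\mathcal C_m,\qquad\pi_l\mathcal H_m\subseteq\sum_{i+i'=m-1}\pi_l\mathcal A_i\cap\pi_l\mathcal B_{i'} .$$
The second inclusion, with (11) applied in $\mathsf R_l$, gives
$$[\mathcal H]_l\ge\dim\mathsf R_l+[\mathcal A]_l+[\mathcal B]_l.$$
The first inclusion and $P_l\subseteq\ker\pi_l$ give
$$|P_l|_{\mathcal H}-|P_l|_{\mathcal C}\le|\ker\pi_l|_{\mathcal H}-|\ker\pi_l|_{\mathcal C}.$$
Using (11), (10) and $|\mathcal C|=b-\dim\mathsf R_l$, we obtain
$$\begin{aligned}\sum_{k\ne l}\dim\pi_kN_l&\ge|N_l|_{\mathcal C}\ge|P_l|_{\mathcal C}+[\mathcal C]_l\\&\ge|P_l|_{\mathcal H}+|\mathcal C|-|\mathcal H|+[\mathcal H]_l\\&\ge|P_l|_{\mathcal H}+(b-|\mathcal H|)+[\mathcal A]_l+[\mathcal B]_l.\end{aligned} \tag{14}$$

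*Step 3.* Let $\mathcal T_m=\sum_{l=-1}^n\mathcal G^l_m$. Adding $\mathcal G^l_m$ to the preceding summands raises the dimension by at most $\dim(\mathcal H^l_m/\mathcal G^{l-1}_m)$. Therefore
$$\sum_l(b-|\mathcal H^l|)\ge b-|\mathcal T| .$$
Also, $\mathcal H^l_m\subseteq\mathcal T_m$, $\mathcal T_0=0$, and the $P_l$ span every quotient $P/\mathcal T_m$. Therefore
$$\sum_l\big(|P_l|_{\mathcal H^l}-\dim P_l\big)\ge\sum_{m\ge1}\dim(P/\mathcal T_m)=|\mathcal T|-e .$$
Sum (14) over $l$, and insert these two bounds and (13). ∎

Since $b=\sigma+e$, Lemma 5 together with (6) and (9) gives
$$\Psi+\sigma\ge(2w+1)\sigma-w(w-1)e.$$
As $e\le E$, this proves (2b) for linear schemes.

For (2d), put $P'=P_1+\dots+P_n$ and $e'=\dim(P/P')$. The space $P'$ has a basis in which each vector is killed by one of $\pi_1,\dots,\pi_n$. Hence $\sum_k\dim\pi_kP'\le(n-1)(e-e')$. Since $P=P'+P_0$,
$$\dim(\mathsf R_k/\pi_kP')\le\min\{e',\dim\mathsf S_{k0}\}.$$
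Some solver $k$ has $\dim\mathsf S_{k0}\le D_h/n$. Use this bound for that solver, and $e'$ for the others. We get $b\le(n-1)e+D_h/n$, which gives (2d).

### B. Lower bounds on the Map, Reduce and execution time

The solvers map $\langle r\rangle N$ files in total, and the helpers map at least $\langle h\rangle N$. Thus $\langle j\rangle\le M/N$, and the Map time is at least the first term of (1). The Reduce time is $c_{\rm r}Q/n$, and $L\ge D-\sigma$. So the time of any scheme is at least the objective of (1) at its own $(n,K_h,x,\sigma)$.

By Section VI-A, this point satisfies (2a)–(2d) if the scheme is linear or if helpers map every file. It always satisfies them with $2E$ in place of $E$. The constraints are closed and the variables are bounded, so these conclusions pass to the limit in Definition 2. This proves Theorem 1 and parts 2 and 3 of Theorem 2. It also gives $T^*(\infty)=T_{\rm lin}(\infty)$.

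For part 1, take schemes with excess memory at most $E+o(1)$ whose times tend to $T^*(\infty)$. Pass to a subsequence on which $(n,K_h)$ is constant and $(x,\sigma)$ converges. The limit minimizes (1) at $E=\infty$, so it has $\sigma=\Lambda$. Lemmas 2 and 3 then give $E\ge E_0$ for this minimizer.

Finally, consider Corollary 1. Here $h$ is fixed, and the increments in Lemma 1 show that $d(j-1)$ and $d(j-1)/j$ are concave in $r$. Jensen's inequality gives $D=d$, $\Psi\le d(j-1)$ and $\Lambda\le d(j-1)/j$. The segment from $(0,d)$ is then the bound (2c) if $h=1$, and the bound (2d) with $D_h=0$ if $h=0$. The following segments are (2b), and the constant part is (2a). ∎
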